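# The Price of Dependence in Robust Distributed Maximum Likelihood Estimation with One-Bit Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much Fisher information can be retained by distributed maximum likelihood estimation (MLE) with multiple groups of one-bit quantizers when the sensors are dependent. Each of $L$ sensors has its own unknown location parameter, and the groups, fixed in advance, must work at every parameter value. We construct groups of periodic quantizers whose efficiency is controlled by the sizes and overlaps of the interactions between sensors, however many sensors there are and however strong their correlation. For example, at least $1/58$ of the whole Fisher information matrix is retained under any equal positive Gaussian correlation, whereas no such guarantee is possible with thresholds. We then prove a converse for arbitrary measurable quantizers. For a scalar signal, the worst-case efficiency over all Gaussian dependence structures is asymptotic to $(2/e)(2/\pi)^{2L}$, and to twice this value if the quantizers may be tuned to the true parameter. The converse shows that both the exponential rate and the leading constant of the construction are optimal.

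*Key words:* Maximum likelihood estimation; distributed estimation; Fisher information matrix; dependent sensors; one-bit quantization

## 1 Introduction

The cost of one-bit quantization is well understood for independent sensors. One bit of a Gaussian observation retains at most the fraction $2/\pi$ of the Fisher information about its mean, and a threshold placed at the mean attains this value [6,12].

Much less is known for dependent sensors. Shen, Varshney and Zhu [13] guard against a badly placed threshold by pooling several groups of quantizers. They show that the MLE is then governed by a weighted sum of the groups' Fisher information matrices, but they do not compare this sum with the unquantized information. An example in [16] suggests that correlation favors fewer sensors with more bits, or nonidentical sensors. In [5], the observations are decorrelated before quantization. Information bounds for hard-limited arrays are given in [15], and limits on the number of estimable parameters in [17].

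In this paper, we ask whether the groups of [13] can be chosen to retain a fixed fraction of the information, for all marginal parameters at once and at every parameter value. We have not found this question in the literature. The answer has two parts.

- If the inverse covariance matrix is a sum of interactions among at most $r$ sensors, and each sensor takes part in at most $\Delta$ of them, then a fraction of order $(2/\pi)^{2r}/(r\Delta)$ can be retained. Neither $L$ nor the condition number appears, and the result extends to strongly log-concave noise.
- The factor $(2/\pi)^{2r}$ cannot be avoided by any quantizers. We determine the worst case together with its leading constant.

Several ingredients are borrowed. Periodic quantizers are studied in [2], and modular encoding of a linear function of distributed sources in [7,8,11]. Sampling by leverage comes from [14], and the random selection of non-overlapping sets from [9]. The closest precedent for the converse is in secret sharing over prime fields. There, one bit leaked from each of $L$ additive shares gives a total variation advantage of order $(2/\pi)^L$ [1,10]; the same number occurs in a Bell inequality [18]. Our converse starts from the Fourier estimate of [1]. A total variation bound would, however, give only the square root of the correct order of the Fisher information. We must also control small cell probabilities, and quantizers that vary on arbitrary scales of the real line.

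Section 2 formulates the problem. Section 3 constructs the groups, and Section 4 proves the converse. Section 5 evaluates the bounds, and Section 6 concludes.

## 2 Problem formulation

Sensor $i$ observes the $i$-th coordinate of
$$Y=\theta+W,\qquad \theta\in\mathbb R^L .$$
The noise $W$ has a known pdf $p$, which is positive and smooth, has integrable derivatives up to order three, and has a finite Fisher information matrix. Samples are independent over time. We write $'$ for the transpose of a vector and $\mathbf 1$ for the all-ones vector.

A *group* consists of $L$ measurable two-valued quantizers, one for each sensor. Let $f_j(u|\theta)$ be the pmf of the vector $U$ of bits under group $j$, with cells of measure zero omitted. A *design* is a finite list of groups with weights $\omega_j>0$ summing to one. Group $j$ is applied to a fraction $\omega_j$ of the $N$ samples. The information per sample is
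$$\mathcal I(\theta)=\sum_j\omega_j\sum_u\frac{\nabla f_j(u|\theta)\,\nabla f_j(u|\theta)'}{f_j(u|\theta)} .$$
We use two classical facts.

**Lemma 1.** *(i) Draw the group index with probabilities $\omega_j$, and let $G$ be a function of the index and the bits. Then*
$$v'\mathcal I(\theta)v\ \ge\ (\partial_vE_\theta G)^2/\operatorname{Var}_\theta G .$$
*(ii) If the design contains the threshold group $1\{y_i\ge0\}$, $i=1,\dots,L$, and $\mathcal I(\theta)$ is nonsingular, then the MLE satisfies $\sqrt N(\hat\theta-\theta)\to\mathcal N(0,\mathcal I(\theta)^{-1})$.*

Part (i) is the Cramér–Rao inequality. For (ii), the weighted sum of the divergences from the empirical pmfs to $f_j(\cdot|\hat\theta)$ is at most its value at $\theta$, and so tends to zero. The marginal probabilities of the threshold group are strictly increasing in the $\theta_i$, so $\hat\theta$ is consistent. The Taylor expansion in [13, proof of Theorem 1] then gives normality.

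For $W\sim\mathcal N(0,\Sigma)$, the unquantized information is $K=\Sigma^{-1}$. We define the *robust efficiency*
$$\eta(\Sigma)=\sup\{c:\ \text{some design has }\mathcal I(\theta)\succeq cK\text{ for all }\theta\in\mathbb R^L\}.$$
Adding the threshold group with a small weight changes $c$ arbitrarily little. Hence the MLE attains any efficiency below $\eta(\Sigma)$, for every linear function of $\theta$ simultaneously. The problem is to determine how $\eta$ depends on the dependence structure.

## 3 Robust maximum likelihood estimation with periodic quantizers

Let $\Sigma$ be positive definite, and fix a decomposition into finitely many nonzero *interactions*,
$$K=\Sigma^{-1}=\sum_k w_kw_k' .$$
Let $S_k$ be the support of $w_k$, and let $\mathcal N_k=\{l:S_l\cap S_k\ne\emptyset\}$, which contains $k$. Put
$$\ell_k=w_k'\Sigma w_k,\qquad x_k=w_k/\sqrt{\ell_k},\qquad q_k=\ell_k(\pi/2)^{2|S_k|}.$$
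The leverages $\ell_k$ satisfy $\ell_k\le1$ and $\sum_k\ell_k=L$. Define
$$Q_k=\sum_{l\in\mathcal N_k}q_l,\qquad Q=\max_kQ_k,\qquad \Lambda=\max_k\sum_{l\in\mathcal N_k}\ell_l .$$

With $\operatorname{sq}(y)=\operatorname{sign}\cos y$, the groups are generated offline as follows.

1. Draw independent exponential times with rates $q_k$. Call $k$ *active* if its time is the smallest in $\mathcal N_k$. Active interactions have disjoint supports.
2. Draw independent phases $\psi_i$, uniform on $[0,2\pi)$. If $i\in S_k$ with $k$ active, sensor $i$ sends $U_i=\operatorname{sq}(x_{ki}Y_i+\psi_i)$. The other sensors send a constant.
3. Regard each pair (active set, phases) as a group, weighted by its probability. Replace the phases by a fine uniform grid, and add the threshold group with a small weight.

The noise need not be Gaussian. We require only that $EW=0$ and
$$\operatorname{Var}g(W)\le E[\nabla g(W)'\Sigma\nabla g(W)]\tag{1}$$
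for all smooth $g$ with bounded gradient. By the Brascamp–Lieb inequality [3], (1) holds whenever $-\nabla^2\log p\succeq K$. In particular, it holds for Gaussian noise with covariance at most $\Sigma$.

**Theorem 1.** *Assume $EW=0$ and (1), and put $\chi=\min_kE\cos(x_k'W)$. Then $\chi\ge1/2$, and for every $\delta>0$ the scheme yields a design with*
$$\mathcal I(\theta)\succeq(1-\delta)\,\frac{2\chi^2}{Q+4\Lambda+2}\,K\qquad\text{for all }\theta\in\mathbb R^L .$$
*For $W\sim\mathcal N(0,\Sigma)$ we have $\chi=e^{-1/2}$, and therefore*
$$\eta(\Sigma)\ge\frac{2}{e\,(Q+4\Lambda+2)} .\tag{2}$$

***Proof:*** Since $x_k'\Sigma x_k=1$, (1) gives $E(x_k'W)^2\le1$, and hence $\chi\ge1/2$. We first work with continuous phases. Fix a point $\theta_0$ and a direction $v$, and put
$$a_k=\ell_k\,x_k'v,\qquad X_k=x_k'(Y-\theta_0).$$
Since $K=\sum_k\ell_kx_kx_k'$,
$$\sum_k a_k^2/\ell_k=\sum_ka_k\,x_k'v=v'Kv .\tag{3}$$

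For active $k$, define
$$G_k=(\pi/2)^{|S_k|}\operatorname{Im}\Big[e^{-\mathrm ix_k'\theta_0}\prod_{i\in S_k}U_ie^{-\mathrm i\psi_i}\Big].$$
A uniform phase satisfies $E[\operatorname{sq}(y+\psi)e^{-\mathrm i\psi}]=(2/\pi)e^{\mathrm iy}$. Thus, given $Y$ and the active set, the $G_k$ are independent, with
$$EG_k=\sin X_k,\qquad EG_k^2=\tfrac12(\pi/2)^{2|S_k|}.\tag{4}$$
Interaction $k$ is active with probability $P_k=q_k/Q_k$. We apply Lemma 1(i) to
$$G=\sum_{k\text{ active}}a_kG_k/P_k ,\qquad\text{for which}\qquad E[G|Y]=\sum_ka_k\sin X_k .$$
At $\theta_0$, by (3),
$$\partial_vE_\theta G=\sum_k\ell_k(x_k'v)^2E\cos(x_k'W)\ge\chi\,v'Kv .\tag{5}$$

It remains to bound the variance. For any numbers $b_k$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_kb_kx_k\Big)'\Sigma\Big(\sum_kb_kx_k\Big)=\sup_{z\ne0}\frac{(\sum_kb_kx_k'z)^2}{z'Kz}\le\sum_k\frac{b_k^2}{\ell_k}.$$
Taking $b_k=a_k\cos X_k$ and using (1), we obtain
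$$\operatorname{Var}E[G|Y]\le v'Kv .\tag{6}$$

For $k\ne l$, let $\gamma_{kl}=P(k,l\text{ both active})/(P_kP_l)-1$. By (4),
$$\operatorname{Var}(G|Y)\le\sum_k\frac{a_k^2Q_k}{2\ell_k}+\sum_{k\ne l}|a_ka_l\gamma_{kl}|\le\sum_k\frac{a_k^2}{\ell_k}\Big(\frac Q2+\sum_{l\ne k}\ell_l|\gamma_{kl}|\Big).\tag{7}$$
The second step uses $2|a_ka_l|\le a_k^2\ell_l/\ell_k+a_l^2\ell_k/\ell_l$.

If $l\in\mathcal N_k$, then $\gamma_{kl}=-1$, and these terms contribute at most $\Lambda$ to the inner sum. If $l\notin\mathcal N_k$, let $Q_\cup$ and $Q_\cap$ be the total rates of $\mathcal N_k\cup\mathcal N_l$ and $\mathcal N_k\cap\mathcal N_l$. When both $k$ and $l$ are active, one of them has the smallest time in the union. Memorylessness then gives
$$P(k,l\text{ both active})=\frac{q_k}{Q_\cup}\frac{q_l}{Q_l}+\frac{q_l}{Q_\cup}\frac{q_k}{Q_k}.$$
Hence $0\le\gamma_{kl}=Q_\cap/Q_\cup\le Q_\cap/Q_k$, and these terms contribute at most
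$$\frac1{Q_k}\sum_{m\in\mathcal N_k}q_m\sum_{l\in\mathcal N_m}\ell_l\le\Lambda .$$
By (3), (6) and (7), $\operatorname{Var}G\le(Q/2+2\Lambda+1)\,v'Kv$. Together with (5), this proves the bound with $\delta=0$ for continuous phases.

Finally, fix an active set. The information matrix of the corresponding group is a continuous function of the vector $(x_{ki}\theta_i+\psi_i)_i$ on a compact torus. Its averages over uniform grids of phases therefore converge to its integral, uniformly in $\theta$. There are finitely many active sets, so a fine grid and a small threshold weight cost at most the factor $1-\delta$. $\Box$

**Corollary 1.** *Let $W\sim\mathcal N(0,\Sigma)$. If $|S_k|\le r$ for all $k$, then*
$$\eta(\Sigma)\ge\frac{2/e}{\Lambda\,[(\pi/2)^{2r}+4]+2},\tag{8}$$
*where $\Lambda$ can be bounded as follows.*

*(a) If each sensor belongs to at most $\Delta$ interactions, then $\Lambda\le r\Delta$.*

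*(b) If $W_1,\dots,W_L$ is a Markov sequence of order $r-1$, then one can take $\Lambda\le2r-1$.*

*(c) If a transitive group of permutations of the sensors preserves the collection $\{w_kw_k'\}$, then $\Lambda\le r^2$.*

*Moreover, uniformly over all $\Sigma$, as $L\to\infty$,*
$$\eta(\Sigma)\ge(1-o(1))\,\frac2e\Big(1-\frac4{\pi^2}\Big)\Big(\frac2\pi\Big)^{2L}.\tag{9}$$

***Proof:*** We have $Q\le\Lambda(\pi/2)^{2r}$, which gives (8), and (a) follows from $\ell_k\le1$. For (b), let $w_k'W$ be the standardized innovation of $W_k$ given $W_1,\dots,W_{k-1}$. Then $K=\sum_kw_kw_k'$ and $S_k\subseteq\{k-r+1,\dots,k\}$. In (c), the sum $\sum_{k:\,i\in S_k}\ell_k$ does not depend on $i$, so it equals $L^{-1}\sum_k|S_k|\ell_k\le r$. For (9), the innovations of an arbitrary Gaussian vector have $|S_k|\le k$. Thus $\Lambda\le L$ and $Q\le\sum_{k\le L}(\pi/2)^{2k}$. $\Box$

**Remark 1.** Thresholds admit no such guarantee, even when they may depend on $\theta$. Suppose that sensors 1 and 2 have correlation $\rho\neq0$. Normalize $\operatorname{Var}W_1=1$, so that $\sigma^2=1/K_{11}\le1-\rho^2$. Revealing $Y_2,\dots,Y_L$ to the fusion center shows that any threshold group has
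$$\frac{\mathcal I_{11}}{K_{11}}\le E\,\frac{\phi(A)^2}{\Phi(A)(1-\Phi(A))}.$$
Here $\phi$ and $\Phi$ are the standard normal pdf and cdf, and $A$ is Gaussian with variance $(1-\sigma^2)/\sigma^2$. Bounding the pdf of $A$ by its maximum gives
$$\frac{\mathcal I_{11}}{K_{11}}\le c_0\frac{\sqrt{1-\rho^2}}{|\rho|},\qquad c_0=\frac1{\sqrt{2\pi}}\int\frac{\phi^2}{\Phi(1-\Phi)}<\infty .$$
This tends to zero as $|\rho|\to1$, and pooling threshold groups cannot improve it.

**Remark 2.** Consider the non-Gaussian pdf $p(y)\propto\exp(-\sum_kV_k(w_k'y))$, where each $V_k$ is even and smooth, with second derivative in $[1,\beta]$ and bounded third derivative. Then (1) holds, and the unquantized information is at most $\beta K$. Theorem 1 therefore gives a robust efficiency of at least $1/[2\beta(Q+4\Lambda+2)]$.

## 4 Limits of one-bit quantization with dependent data

One may suspect that the exponential factor in Theorem 1 is a defect of square waves. We show that it is not, even for a scalar signal $\theta=sv$ with known $v\neq0$. For Gaussian noise, define
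$$\eta_L^{\rm loc}=\inf_{\Sigma,v}\ \sup_{\text{designs}}\frac{v'\mathcal I(0)v}{v'Kv},\qquad
\eta_L^{\rm rob}=\inf_{\Sigma,v}\ \sup_{\text{designs}}\ \inf_{s\in\mathbb R}\frac{v'\mathcal I(sv)v}{v'Kv}.$$
In the first quantity the quantizers are tuned to the true parameter. In the second they must work at every value of $s$.

**Theorem 2.** *As $L\to\infty$,*
$$\eta_L^{\rm loc}=\frac4e\Big(\frac2\pi\Big)^{2L}\big(1+O(0.95^L)\big),\qquad
\eta_L^{\rm rob}=\frac2e\Big(\frac2\pi\Big)^{2L}\big(1+O(0.95^L)\big).$$
*Both upper bounds hold, as limits superior, for $v=\mathbf 1$ and equicorrelated noise with $\rho\downarrow-1/(L-1)$. For every $L\ge3$, both limits superior are at most $4\,[2(2/\pi)^L+0.6^{L-2}]^2$.*

***Proof:*** *Lower bounds.* Put $x=Kv/\sqrt{v'Kv}$, so that $x'\Sigma x=1$ and $(x'v)^2=v'Kv$. Use the single interaction $x$, always active. Lemma 1(i), (4) and the discretization of the phases give $\eta_L^{\rm rob}\ge(2/e)(2/\pi)^{2L}$.

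For $\eta_L^{\rm loc}$, let $U_i=\operatorname{sq}(x_iY_i+\psi_i)$, with the phases uniform subject to $\sum_i\psi_i=\pi/2\pmod{2\pi}$. Let $c_m$ be the Fourier coefficients of $\operatorname{sq}$, which vanish for even $m$ and have modulus $2/(\pi|m|)$ for odd $m$. Then
$$E_\theta\prod_iU_i=\sum_{m\text{ odd}}c_m^L\,e^{\mathrm im(x'\theta+\pi/2)-m^2/2}.$$
At $\theta=0$, the derivative in direction $v$ has modulus $2e^{-1/2}(2/\pi)^L(1+O(3^{-L}))\sqrt{v'Kv}$. The variance of $\prod_iU_i$ is at most one. Lemma 1(i) gives the bound on average over the phases, and hence for some single group.

*Upper bounds.* Let
$$Y=(s+Z)\mathbf 1/L+C,\qquad Z\sim\mathcal N(0,1),\qquad C\sim\mathcal N\big(0,M^2(I-\mathbf 1\mathbf 1'/L)\big),$$
with $Z$ and $C$ independent. The noise is equicorrelated, and $\rho\downarrow-1/(L-1)$ as $M\to\infty$. The score for $s$ is $Z$, so the unquantized information is one. For a group with cell probabilities $P_u(s)$, write $\dot P_u=dP_u/ds=E[Z1\{U=u\}]$. Its information is
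$$I(s)=\sum_u\dot P_u^2/P_u=\operatorname{Var}E[Z|U]\le1 .$$
Hölder's inequality gives $\dot P_u^4\le3P_u^3$, and $\dot P_u^2/P_u$ extends continuously by zero to $P_u=0$ on this compact region. Consequently $I(s)$ is uniformly continuous in the law of $(Z,U)$ with respect to total variation.

Let $\bar I$ denote either $I(0)$ or the average of $I(s)$ over a fixed interval $[0,H]$. It is linear in the weights of a design, so it suffices to consider single groups. Take any sequence $M\to\infty$, with arbitrary quantizers $h_i:\mathbb R\to\{0,1\}$ depending on $M$. We may pass to subsequences, and so assume that the $n$-th term has $M\ge n^{2n+3}$. In Steps 1–4, limits are taken as $n\to\infty$ with $L\ge3$ and $H$ fixed.

*Step 1: choosing a scale.* We use an energy increment argument. Put
$$V(\tau)=\sum_{i\in\{1,L\}}E\Big(\frac1\tau\int_0^\tau h_i(C_i+y)\,dy\Big)^2\in[0,2].$$
By telescoping, some $k\le n$ satisfies $V(n^{2k})-V(n^{2k+2})\le2/n$. Set
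$$T_0=n^{2k},\qquad T=nT_0,\qquad R=n^2T_0\le M/n .$$
Assign the window $[0,R)$ to sensor 1, the window $[-R,0)$ to sensor $L$, and the window $[0,T)$ to each *middle* sensor $2,\dots,L-1$. Let $g_i=h_i(C_i+\cdot)$ on its window, and extend $g_1$ and $g_L$ with period $R$. Let $\alpha_i$ be the mean of $g_i$ over its window, and let $b_i(t)$ be the mean of $(g_i(y)-\alpha_i)e^{-\mathrm ity}$.

All sums over $t$ below run over $(2\pi/R)\mathbb Z$. Call $t$ *low* if $0<|t|\le1/T_0$, and *high* if $|t|>1/T_0$. Put $\nu_\tau(t)=|\tau^{-1}\int_0^\tau e^{\mathrm ity}dy|^2$. For $i\in\{1,L\}$, Parseval's identity gives
$$\frac1R\int_0^R\Big(\frac1\tau\int_0^\tau g_i(x+y)\,dy\Big)^2dx-\alpha_i^2=\sum_{t\ne0}|b_i(t)|^2\nu_\tau(t).\tag{10}$$
Take $\tau=T_0$, sum over $i\in\{1,L\}$, and take expectations. Shifting $C_i$ by at most $R$ changes its law by $O(1/n)$ in total variation, and $T_0/R=n^{-2}$. The left side therefore becomes $V(T_0)-V(R)+O(1/n)$. Since $\nu_{T_0}\ge0.9$ at low frequencies,
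$$E\,\xi=O(1/n),\qquad\text{where }\ \xi=\sum_{t\text{ low}}\big(|b_1(t)|^2+|b_L(t)|^2\big).\tag{11}$$

*Step 2: a local model.* Let $X_1,\dots,X_{L-1}$ be independent and uniform on their windows, and put $X_L=s+Z-\sum_{i<L}X_i$. The vectors $X$ and $(s+Z)\mathbf 1/L$ differ by a zero-sum vector of length $O(R+|Z|)$. Hence $(Z,C+X)$ and $(Z,Y)$ are $o(1)$ apart in total variation, uniformly in $s\in[0,H]$. Also, $X_L$ leaves its window with probability $o(1)$. Up to an error $o(1)$ in $\bar I$, we may therefore take
$$U_i=g_i(X_i),\qquad i=1,\dots,L.\tag{12}$$
Revealing $C$ can only increase the information, which is always at most one. By (11) and Markov's inequality, we can fix a value of $C$ for which $\xi\le n^{-1/2}$ and the information of model (12) is at least $\bar I-o(1)$.

From now on, $P_u(s)$ refers to this model. Each $P_u$ is the Gaussian smoothing of a function with values in $[0,1]$. We may thus assume that the $P_u$ converge locally uniformly on $\mathbb R$ together with two derivatives, and that the $\alpha_i$ converge. The information then converges boundedly to the information $I_\infty(s)$ of the limiting pmf.

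*Step 3: only the full product matters.* Consider $E\prod_{i\in S}(U_i-\alpha_i)$ for nonempty $S$. It vanishes if $L\notin S$, by independence. If $L\in S$, expanding $g_L$ in its Fourier series shows that it equals
$$\sum_{t\ne0}e^{\mathrm its-t^2/2}\prod_{i\in S}b_i(t)\prod_{i\notin S}Ee^{-\mathrm itX_i}.$$
This vanishes if $1\notin S$. If $1\in S$, the series converges absolutely, because $\sum_t|b_i(t)|^2=\alpha_i(1-\alpha_i)$ for $i\in\{1,L\}$. The low frequencies contribute at most $\xi$. At high frequencies, each middle sensor outside $S$ contributes a factor of modulus at most $2/(T|t|)\le2/n$. Therefore
$$P_u(s)=a_u\pm\sum_{t\text{ high}}e^{\mathrm its-t^2/2}\prod_{i=1}^Lb_i(t)+o(1),\qquad a_u=\prod_i\alpha_i^{u_i}(1-\alpha_i)^{1-u_i},\tag{13}$$
with a sign depending only on $u$. The expansion can be differentiated twice in $s$, since $|t|^je^{-t^2/2}\le1$ for $j\le2$.

If some $\alpha_i$ tends to 0 or 1, the sum and its derivatives tend to zero, and $I_\infty=0$. Otherwise, put
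$$\beta_i=\frac{b_i}{\sqrt{\alpha_i(1-\alpha_i)}},\qquad \gamma=\prod_i\sqrt{\alpha_i(1-\alpha_i)},\qquad z_i=\lim\frac12\log\frac{\alpha_i}{1-\alpha_i},$$
$$\kappa_i=\frac2{\pi\cosh z_i}=\lim\frac4\pi\sqrt{\alpha_i(1-\alpha_i)},\qquad\kappa=\prod_i\kappa_i .$$

*Step 4: only one frequency matters.* If $g$ takes values in $[0,1]$ and has mean $a$ on an interval of length $\tau$, then
$$\Big|\frac1\tau\int g(y)e^{-\mathrm ity}dy\Big|\le\frac4\pi a(1-a)+O\Big(\frac1{\tau|t|}\Big).\tag{14}$$
Indeed, over a whole number of periods the maximum is attained on a superlevel set of a cosine and equals $\sin(\pi a)/\pi$. Moreover, $\sin\pi a\le4a(1-a)$. It follows that $|\beta_i(t)|\le\kappa_i+o(1)$ for middle sensors, uniformly over high $t$.

Let $B$ be the symmetric set of high $t$ with $\prod_{i=2}^{L-1}|\beta_i(t)|>0.6^{L-2}$. Since $\sum_t|\beta_1\beta_L|\le1$,
$$\sum_{t\text{ high},\ t\notin B}\ \prod_i|\beta_i(t)|\le0.6^{L-2}.\tag{15}$$
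Suppose that $B$ contains some $t_0>0$, and put $d=n^{1/4}/T$. We claim that, for large $n$, every $t\in B$ lies within $d$ of $\pm t_0$. If not, the exponentials with frequencies $t,t_0,-t_0$ have normalized inner products $o(1)$ on $[0,T)$. Bessel's inequality then gives, for each middle sensor,
$$|\beta_i(t)|^2+|\beta_i(t_0)|^2+|\beta_i(-t_0)|^2\le1+o(1).$$
By the arithmetic–geometric mean inequality, the average of the left side over the middle sensors exceeds $3\times0.36$. This contradiction proves the claim.

Now let $i\in\{1,L\}$ and $\tau=\sqrt n\,T_0$. By (10), the mean of $g_i$ over $[x,x+\tau]$ differs from $\alpha_i$ by at most $\xi+4/n$ in mean square over $x$. Since $\tau t_0\ge\sqrt n$, Parseval's identity and (14) give
$$\sum_{t\ne0}|b_i(t)|^2\nu_\tau(t-t_0)\le\frac1R\int_0^R\Big|\frac1\tau\int_0^\tau g_i(x+y)e^{-\mathrm it_0y}dy\Big|^2dx\le\Big(\frac4\pi\alpha_i(1-\alpha_i)\Big)^2+o(1).$$
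As $d\tau=n^{-1/4}$, we have $\nu_\tau(t-t_0)=1-o(1)$ for $|t-t_0|\le d$. Thus $\sum_{|t-t_0|\le d}|\beta_i(t)|^2\le\kappa_i^2+o(1)$, and the Cauchy–Schwarz inequality yields
$$\sum_{|t-t_0|\le d}\ \prod_i|\beta_i(t)|\le\kappa+o(1).\tag{16}$$

We now let $n\to\infty$ along a further subsequence, keeping the same letters for the limits. Since $d\to0$, (13), (15) and (16) show that the limiting pmf is $P_u=a_u\pm\gamma F$, where
$$F(s)=Ae^{-t_0^2/2}\cos(t_0s+\varphi)+F_1(s),\qquad 0\le A\le2\kappa,\tag{17}$$
and $F_1$ and its first two derivatives are bounded by $0.6^{L-2}$. We take $A=0$ if $B$ is empty or $t_0\to\infty$.

*Step 5: small cell probabilities.* The function $F$ and its first two derivatives are bounded by $D=2\kappa+0.6^{L-2}$. Note also that $\sum_u\gamma^2/a_u=1$.

If $\gamma D\le a_u/2$, then $\dot P_u^2/P_u\le2\gamma^2D^2/a_u$. Otherwise, since $P_u\ge0$ on all of $\mathbb R$,
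$$\dot P_u^2/P_u\le2\sup|\ddot P_u|\le2\gamma D\le4\gamma^2D^2/a_u .$$
Summing over $u$ gives $I_\infty\le4D^2$. As $\kappa\le(2/\pi)^L$, this proves the last assertion of the theorem.

Now let $L$ be large, and observe that $0.6\,\pi/2<0.95$. If $\kappa\le\frac18(2/\pi)^L$, then $4D^2\le(\frac14+O(0.95^L))(2/\pi)^{2L}$, which is below both claimed bounds.

Otherwise $\prod_i\cosh z_i<8$. Then $\sum_iz_i^2\le\sum_i\sinh^2z_i<64$, and so
$$\gamma/a_u\le e^{\sum_i|z_i|}\le e^{8\sqrt L}.$$
It follows that $P_u\ge a_u(1-De^{8\sqrt L})=a_u(1-O(0.95^L))$. By (17),
$$I_\infty(s)\le(1+O(0.95^L))\,\dot F(s)^2\le\Big(\frac2\pi\Big)^{2L}\Big[4t_0^2e^{-t_0^2}\sin^2(t_0s+\varphi)+O(0.95^L)\Big],$$
with absolute implied constants. The first term in brackets is at most $4/e$, and its average over $[0,H]$ is at most $2/e+1/H$. The information of a design has infimum over $s$ no larger than its average over $[0,H]$. Since $H$ is arbitrary, both upper bounds follow. $\Box$

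**Remark 3.** Theorem 2 shows that (2) is sharp. For equicorrelation $\rho<0$, the matrix $K$ is a positive combination of $\mathbf 1\mathbf 1'$ and $I$. This gives $\Lambda\le L$ and $Q\le(\pi/2)^{2L}+L\pi^2/4$. As $\rho\downarrow-1/(L-1)$, the lower bound (2) and the upper bound of Theorem 2 on $\eta(\Sigma)$ are both $(2/e+o(1))(2/\pi)^{2L}$, where $o(1)$ refers to $L\to\infty$.

We may also embed this example as an independent block of $r$ sensors in a larger network. With Corollary 1(b), this determines the worst efficiency over Markov sequences of order $r-1$, of any length $L\ge r$, to within a factor $O(r)$ of $(2/\pi)^{2r}$.

## 5 Numerical Examples

We evaluate the bounds for common Gaussian models; no simulation is involved. A diagonally dominant $K$ decomposes into one interaction $\sqrt{|K_{ij}|}\,(\mathbf e_i\pm\mathbf e_j)$ for each nonzero off-diagonal pair, together with single-sensor terms, so that $r=2$. Equicorrelation with $\rho\ge0$ is of this type.

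| Dependence structure | Bound used | Robust efficiency |
|---|---|---|
| First-order Markov sequence | Corollary 1(b) | $\eta\ge0.022$ |
| Second-order Markov sequence | Corollary 1(b) | $\eta\ge0.0075$ |
| Diagonally dominant $K$ on a square grid | Corollary 1(a), $\Delta=5$ | $\eta\ge0.007$ |
| Equicorrelation, $0\le\rho<1$ | Corollary 1(c) | $\eta\ge1/58$ |
| Equicorrelation, $L=20$, $\rho\downarrow-1/19$ | (2) and Theorem 2 | between $1.0\times10^{-8}$ and $4.7\times10^{-7}$ |

We make three observations. (1) The first four rows hold for every $L$ and arbitrarily strong correlation, where Remark 1 shows that thresholds fail. (2) Pairwise correlations are a poor guide to the loss. With 20 sensors, $\rho=0.9999$ costs a factor of at most 58, whereas $\rho$ close enough to $-1/19\approx-0.053$ costs a factor of more than two million. (3) In the worst case and for large $L$, robustness to an unknown signal level costs only a factor of two. The exponential loss is due to dependence.

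## 6 Conclusion

Multiple groups of quantizers can do more than protect against a poor threshold. By serving different interactions at different times, they retain a fraction of the full Fisher information matrix that depends on the local structure of the dependence, and not on the size of the network. Each additional sensor in an interaction can multiply the required number of samples by $\pi^2/4$, and no one-bit quantizers avoid this.

The results are asymptotic in the number of samples and concern location parameters with a known noise pdf. We have not optimized the number of groups. Two gaps remain. For the worst case with all $L$ parameters unknown, (9) and Theorem 2 differ by the factor $1-4/\pi^2$. We also do not know whether the dependence on $\Delta$ in Corollary 1(a) is necessary.
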